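# Inferential Privacy Guarantees by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rows of a database are correlated, a differentially private computation can leak information about one person through the data of others. Ghosh and Kleinberg bounded this leakage for weakly correlated priors. If the multiplicative influence matrix $\Gamma$ has spectral norm less than 1, then a mechanism with differential privacy parameters $\epsilon$ has inferential privacy parameters at most $2(I-\Gamma)^{-1}\epsilon$. Their proof develops a multiplicative form of Dobrushin's comparison theorem. We give a one-page proof that sums out individuals one at a time and observes that each step preserves a system of linear inequalities. The proof also removes the factor 2 and needs only the spectral radius of $\Gamma$ to be less than 1.

## 1 Introduction

Differential privacy [5] limits how much the output of a computation can depend on one row of a database while the other rows stay fixed. A participant is likely to care about a different question: how far can the output move an observer's beliefs about her? For independent rows the first guarantee answers the second question [12]. For correlated rows, such as the medical records of a family, it need not. If $n$ people are known to have identical data, an $\epsilon$-differentially private mechanism can shift the log-odds of that common value by $n\epsilon$.

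**Inferential privacy.** Following a proposal of Dalenius [3], Ghosh and Kleinberg [7] measure the privacy of individual $i$ by the largest possible shift $\nu_i$ in these log-odds. They prove two results about it. For positively affiliated bits, they identify the worst mechanism by a direct application of the FKG inequality. Their general theorem, which is our subject, shows that weak correlations of any kind cost only a constant factor. The correlations are measured by a matrix $\Gamma=(\gamma_{ij})$ of influences, and [7, Theorem 4.2] states that

$$\nu_i\le 2\big((I-\Gamma)^{-1}\epsilon\big)_i$$

whenever $\Gamma$ has spectral norm less than 1. It also gives $\nu_i\le 2\epsilon_i/\delta$ when $\Gamma\epsilon\le(1-\delta)\epsilon$. Inequalities between vectors are coordinatewise throughout.

**Our results.** We give a short, self-contained proof that $\nu\le v$ for every nonnegative vector $v$ with $\epsilon+\Gamma v\le v$ (Theorem 3.2). Both bounds above follow, without the factor 2. As in [7], the alphabet is any finite set, the privacy parameters may differ between individuals, and the prior may have interactions of any order.

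**Techniques.** The proof in [7, Appendix B] has four stages:

1. It proves an inequality for two random variables, using a matrix identity and two optimizations.
2. It introduces "multiplicative estimates", which compare prior and posterior on all positive test functions, and shows that single-site updates preserve them.
3. It combines the updates into a contraction and passes to the limit.
4. It smooths the indicator functions of interest, on which the estimates say nothing, and bounds the smoothing error.

We keep the inequality of the first stage and prove it in a few lines. In place of the other three stages, we ask what happens when one individual $k$ is summed out. The result is a problem of the same kind on $n-1$ individuals, with parameters

$$\bar\epsilon_i=\epsilon_i+\gamma_{ik}\epsilon_k,\qquad \bar\gamma_{ij}=\gamma_{ij}+\gamma_{ik}\gamma_{kj}.$$

These are the coefficients obtained by substituting the $k$th inequality of $\epsilon+\Gamma v\le v$ into the others, so the same $v$ still works. When one individual remains, differential and inferential privacy coincide. To make the induction close, we use $\Gamma$ only as a bound on cross-ratios of the prior, since these are easy to control in a marginal.

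**Related work.** We know of no earlier proof of the theorem besides that of [7], which builds on Dobrushin [4], Gross [8] and Künsch [13]. Our Lemma 3.3 is the inequality that Ghosh and Kleinberg use from their Lemma B.1, and it also follows from Birkhoff's contraction theorem [2]. We prove it by a two-variable version of the usual argument for Hoeffding's lemma [10], with Grüss's covariance bound [9]. The update for $\bar\epsilon$ is a version of the single-site estimate that [7] adapts from [8]. Our departure from [7] is to update the prior as well.

The closest precedent for that step is the work of Otto and Reznikoff [17] on logarithmic Sobolev inequalities. They integrate out continuous spins one at a time while tracking mixed second derivatives of the Hamiltonian; see Menz [15] for a related covariance estimate. Cross-ratios are a classical measure of interaction [2], used for instance by Mooij and Kappen [16] to analyze belief propagation. In the privacy literature, Li, Ren, Yang and Yang [14] give a chain rule for the leakage of noisy linear queries, comparing adversaries whose knowledge differs by one row.

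## 2 Defining Inferential Privacy

We use the model of [7]. A database $x=(x_1,\dots,x_n)$ is drawn from a prior $\mu$ on $X^n$, where $X$ is finite. We write $x_{-i}$ for $x$ with coordinate $i$ omitted, and $x^i$ for a database obtained from $x$ by replacing coordinate $i$ with an arbitrary value. Given $x^i$ and $x^j$ with $i\ne j$, we write $x^{ij}$ for the result of making both replacements.

**Differential privacy.** Let $\epsilon\in[0,\infty)^n$. A randomized mechanism $\mathcal M$ is *$\epsilon$-differentially private* if

$$\Pr(\mathcal M(x^i)\in S)\le e^{\epsilon_i}\Pr(\mathcal M(x)\in S)$$

for all $i$, all $x$ and $x^i$, and all sets $S$ of outcomes.

**Inferential privacy.** The *inferential privacy parameter* $\nu_a$ of individual $a$ is the least number such that observing an event $\mathcal M(x)\in S$ multiplies the odds between any two values of $x_a$ by at most $e^{\nu_a}$. By Bayes' rule,

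$$e^{\nu_a}=\sup_{S,z,z'}\frac{\Pr(\mathcal M(x)\in S\mid x_a=z')}{\Pr(\mathcal M(x)\in S\mid x_a=z)},\tag{1}$$

where $S$, $z$ and $z'$ range over outcome sets and values of positive probability.

## 3 Bounded Affiliation Distributions

We first recall how [7] measures the strength of correlations.

**Definition 3.1.** For $i\neq j$, the *multiplicative influence* $\gamma_{ij}\ge0$ is the least number such that

$$\Pr(x_i\in T\mid x_{-i}=y')\le e^{2\gamma_{ij}}\Pr(x_i\in T\mid x_{-i}=y)$$

for all $T\subseteq X$ and all $y,y'$ that agree outside coordinate $j$. Set $\gamma_{ii}=0$ and $\Gamma=(\gamma_{ij})$.

**Theorem 3.2.** *Suppose the influences of $\mu$ are finite and $\mathcal M$ is $\epsilon$-differentially private. If $v\in[0,\infty)^n$ satisfies*

$$\epsilon_i+\sum_{j\ne i}\gamma_{ij}v_j\le v_i\qquad\text{for all } i,\tag{2}$$

*then $\nu\le v$. In particular:*

*(a) If $\Gamma$ has spectral norm less than 1, or merely spectral radius less than 1, then $\nu\le(I-\Gamma)^{-1}\epsilon$.*

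*(b) If $\Gamma\epsilon\le(1-\delta)\epsilon$ for some $\delta>0$, then $\nu\le\epsilon/\delta$.*

Finite influences force the support of $\mu$ to be a product $X_1\times\dots\times X_n$ (see Remark 3.5), and we work on that set. Fix an outcome set $S$ of positive probability and let $p(x)=\Pr(\mathcal M(x)\in S)$. Differential privacy makes $p$ positive everywhere. All we shall use about the positive functions $\mu$ and $p$ is that, for all $x$, all $i\ne j$ and all replacement values,

$$\frac{p(x^i)}{p(x)}\le e^{\epsilon_i},\qquad\qquad \frac{\mu(x^{ij})\,\mu(x)}{\mu(x^i)\,\mu(x^j)}\le e^{4\gamma_{ij}}.\tag{3}$$

The first inequality is differential privacy. For the second, let $z$ and $z'$ be the old and new values of coordinate $i$. In terms of the conditional distributions of that coordinate, the cross-ratio in (3) equals

$$\frac{\mu(z'\mid x^j_{-i})}{\mu(z'\mid x_{-i})}\cdot\frac{\mu(z\mid x_{-i})}{\mu(z\mid x^j_{-i})},$$

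and each factor is at most $e^{2\gamma_{ij}}$.

Define the *spread* of a positive function $A$ to be $\ln(\max A/\min A)$.

**Lemma 3.3.** *If $A$ and $B$ are positive random variables on a finite probability space, with spreads at most $\alpha$ and $\beta$, then*

$$\mathbb E[AB]\le e^{\alpha\beta/4}\,\mathbb E[A]\,\mathbb E[B].$$

*Proof.* Let $K(s,t)=\ln\mathbb E[A^sB^t]$. Then $\partial_s\partial_tK$ is the covariance of $\ln A$ and $\ln B$ under the distribution reweighted in proportion to $A^sB^t$. Since $\ln A$ stays within $\alpha/2$ of a constant, its standard deviation under any distribution is at most $\alpha/2$. Likewise that of $\ln B$ is at most $\beta/2$. By Cauchy–Schwarz, $\partial_s\partial_tK\le\alpha\beta/4$. Integrating over $[0,1]^2$ and using $K(0,0)=0$ gives $K(1,1)-K(1,0)-K(0,1)\le\alpha\beta/4$. ∎

The next lemma eliminates an individual $k$. Write a database as $(y,t)$, where $y=x_{-k}$ and $t=x_k$, and define

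$$\bar\mu(y)=\sum_t\mu(y,t),\qquad \bar p(y)=\sum_t\frac{\mu(y,t)}{\bar\mu(y)}\,p(y,t).\tag{4}$$

Thus $\bar\mu$ is the marginal distribution of the remaining rows, and $\bar p$ is the conditional expectation of $p$ given those rows.

**Lemma 3.4.** *If $(\mu,p)$ satisfies (3) with any nonnegative constants $\epsilon_i$ and $\gamma_{ij}$, then $(\bar\mu,\bar p)$ satisfies (3) with the constants*

$$\bar\epsilon_i=\epsilon_i+\gamma_{ik}\epsilon_k,\qquad\bar\gamma_{ij}=\gamma_{ij}+\gamma_{ik}\gamma_{kj}\qquad(i,j,k\text{ distinct}).$$

*Proof.* Fix $y$ and the replacement values. Let $\mathbb E$ denote expectation over $t$ drawn with probability $\mu(y,t)/\bar\mu(y)$, and put

$$A_i(t)=\frac{\mu(y^i,t)}{\mu(y,t)},\qquad\text{so that}\qquad \mathbb E[A_i]=\frac{\bar\mu(y^i)}{\bar\mu(y)}.$$

The quotient $A_i(t')/A_i(t)$ is a cross-ratio in coordinates $i$ and $k$. Applying (3) to this pair in either order shows that $A_i$ has spread at most $4\min(\gamma_{ik},\gamma_{ki})$. Also, $t\mapsto p(y,t)$ has spread at most $\epsilon_k$ and mean $\bar p(y)$. In each of the following lines, apply first (3) and then Lemma 3.3:

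$$\bar p(y^i)=\frac{\mathbb E[A_i\,p(y^i,t)]}{\mathbb E[A_i]}\;\le\; e^{\epsilon_i}\,\frac{\mathbb E[A_i\,p(y,t)]}{\mathbb E[A_i]}\;\le\; e^{\epsilon_i+\gamma_{ik}\epsilon_k}\,\bar p(y),$$

$$\frac{\bar\mu(y^{ij})}{\bar\mu(y)}=\mathbb E\left[\frac{\mu(y^{ij},t)}{\mu(y,t)}\right]\;\le\; e^{4\gamma_{ij}}\,\mathbb E[A_iA_j]\;\le\; e^{4\gamma_{ij}+4\gamma_{ik}\gamma_{kj}}\,\frac{\bar\mu(y^i)}{\bar\mu(y)}\,\frac{\bar\mu(y^j)}{\bar\mu(y)}.$$

These are the two required inequalities. ∎

*Proof of Theorem 3.2.* Eliminating $k$ preserves (2). Indeed, for $i\ne k$,

$$\bar\epsilon_i+\sum_{j\ne i,k}\bar\gamma_{ij}v_j=\epsilon_i+\sum_{j\ne i,k}\gamma_{ij}v_j+\gamma_{ik}\underbrace{\Big(\epsilon_k+\sum_{j\ne i,k}\gamma_{kj}v_j\Big)}_{\le\, v_k}\;\le\; v_i.$$

Fix $a$ and eliminate all other individuals, in any order. The function $p$ becomes $z\mapsto\Pr(\mathcal M(x)\in S\mid x_a=z)$. By Lemma 3.4 it satisfies the first inequality of (3), and by (2) the constant in that inequality is at most $v_a$. Since $S$ was arbitrary, (1) gives $\nu_a\le v_a$.

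For (a), take $v=(I-\Gamma)^{-1}\epsilon=\sum_{m\ge0}\Gamma^m\epsilon$, which is nonnegative and satisfies $\epsilon+\Gamma v=v$. For (b), take $v=\epsilon/\delta$, for which $\epsilon+\Gamma v\le\epsilon+(1-\delta)\epsilon/\delta=v$. ∎

**Remark 3.5 (The support).** Definition 3.1 presupposes a conditional distribution of $x_i$ for every $x_{-i}$. When the influences are finite, changing one coordinate of $x_{-i}$ does not change the support of this distribution, so that support is a fixed set $X_i$. Every database of positive probability lies in $\prod_iX_i$, and it keeps positive probability when $x_i$ is replaced by any element of $X_i$. Hence the support of $\mu$ is exactly $\prod_iX_i$.

Neither our theorem nor that of [7] allows the definition to ignore conditioning events of probability zero. Three identical fair bits would then have $\Gamma=0$, although $\nu_a$ can equal $3\epsilon$.

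**Remark 3.6 (The constant).** The bounds in (a) and (b) cannot be multiplied by any constant less than 1. For independent bits we have $\Gamma=0$, and randomized response on $x_a$ has $\nu_a=\epsilon_a$.

## 4 Conclusion

The bound $(I-\Gamma)^{-1}\epsilon$ has an elementary explanation: summing out a row of the database corresponds to eliminating a variable from the system $\epsilon+\Gamma v\le v$.

The intermediate stages of the elimination also have a meaning. If we stop when $a$ and a set $R$ of other individuals remain, the current function is $\Pr(\mathcal M(x)\in S\mid x_a,x_R)$, and its constant in coordinate $a$ is at most $v_a$. The same guarantee therefore holds against an adversary who already knows any set of other rows, as in the Bayesian differential privacy of Yang, Sato and Nakagawa [18].

## A Appendix: Positively Affiliated Distributions

Nothing above depends on this appendix. It records that the elimination step (4) also yields the other result of Ghosh and Kleinberg, which they deduce from the FKG inequality [6]. The argument is the classical induction behind that inequality [1, 11], and we claim no novelty for it.

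A nonnegative function $h$ on $\{0,1\}^n$ is *positively affiliated* if $h(x)h(x')\le h(x\wedge x')h(x\vee x')$ for all $x,x'$.

**Theorem A.1** ([7, Theorem 3.4]). *Let $\mu$ be positively affiliated, with $0<\Pr(x_a=1)<1$. Fix $z\in\{0,1\}$ and let $q(x)=\exp(-\sum_i\epsilon_i|x_i-z|)$. If $\mathcal M$ is $\epsilon$-differentially private and $p(x)=\Pr(\mathcal M(x)\in S)$ is not identically zero, then*

$$\frac{\mathbb E_\mu[p\mid x_a=z]}{\mathbb E_\mu[p\mid x_a\ne z]}\le\frac{\mathbb E_\mu[q\mid x_a=z]}{\mathbb E_\mu[q\mid x_a\ne z]},$$

*with equality when $p$ is proportional to $q$.*

*Proof.* The equality case is immediate. By flipping all bits we may assume $z=0$. Then $h=\mu q$ is positively affiliated, and $f=p/q$ is nondecreasing by differential privacy. We show that applying (4) to $(h,f)$ keeps $h$ positively affiliated and $f$ nondecreasing on the support of $h$. This suffices, because once only $a$ remains, $f$ has become $b\mapsto\mathbb E_\mu[p\mid x_a=b]/\mathbb E_\mu[q\mid x_a=b]$.

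For monotonicity, let $y\le y'$ lie in the support of $\bar h$. Since $h(y,1)h(y',0)\le h(y,0)h(y',1)$, the eliminated bit is at least as likely to be 1 given $y'$ as given $y$. Coupling the two bits so that $t\le t'$ gives $\bar f(y)\le\bar f(y')$.

For affiliation, take any $y,y'$ and put $u=y\wedge y'$ and $w=y\vee y'$. We have $h(y,t)h(y',t)\le h(u,t)h(w,t)$ for $t=0,1$. To obtain $\bar h(y)\bar h(y')\le\bar h(u)\bar h(w)$, it remains to show $r+s\le m+\ell$, where

$$r=h(y,0)h(y',1),\quad s=h(y,1)h(y',0),\quad m=h(u,0)h(w,1),\quad \ell=h(u,1)h(w,0).$$

Affiliation gives $r,s\le m$, and multiplying the inequalities for $t=0,1$ gives $rs\le m\ell$. If $m=0$, then $r=s=0$. Otherwise $(m-r)(m-s)\ge0$ yields $r+s\le m+rs/m\le m+\ell$. ∎
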